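**A short proof of the dual characterization of asymptotic well behavior**

Claude

*Autonomous unpublished manuscript*

Cominetti (1994) showed that, over a normed space, a limit condition on $v^{**}$ at the origin forces every stationary sequence of a proper dual objective $v^*$ to be minimizing, and that the converse holds when $\mathrm{dom}(\partial v^{**})$ is locally conical at 0. We read off both implications from a single linear identity between tilted functions. As complements, we remove the conicity assumption in Banach spaces, show that it cannot be removed in general normed spaces, and shorten Cominetti's proof of the characterizations valid in reflexive spaces.

**Keywords:** Convex duality, stationary sequences, tilted functions, asymptotic well-behaved convex functions.

## 1. Introduction

This note simplifies the proof of the main result of Cominetti (1994), Thm. 4.5, which describes the dual problems whose stationary sequences are all minimizing.

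We first fix the setting. Let $Y$ be a normed space with dual $Y^*$, and let $v(y)=\inf_x\varphi(x,y)$ be the marginal function of a convex problem perturbed by $y\in Y$. The *dual problem* is to minimize $v^*$ over $Y^*$. Throughout, $v^*$ is assumed proper, and we write
$$f:=v^*,\qquad g:=v^{**},\qquad m:=\inf f\in[-\infty,+\infty[\,.$$
Subgradients of $f$ are taken in $Y$. For $y\in Y$, the *tilted function* is
$$f_y:=f-\langle\cdot,y\rangle .$$
By the definition of the conjugate, $g(y)=-\inf f_y$, and in particular $g(0)=-m$. Since $f$ and $g$ are conjugate to each other,
$$p\text{ minimizes }f_y\iff y\in\partial f(p)\iff p\in\partial g(y),\tag{1}$$
all three statements meaning $f(p)+g(y)=\langle p,y\rangle$. Hence $D:=\mathrm{dom}(\partial g)$ is the set of those $y$ for which $f_y$ has a minimizer.

In §2 we prove Cominetti's theorem, in its full generality, by evaluating the identity $f=2f_y-f_{2y}$ at a minimizer of $f_y$ and at a minimizer of $f_{2y}$. That section depends on nothing but (1).

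The other two sections are complements. In §3 we combine the same identity with Ekeland's principle to dispense with local conicity when $Y$ is complete. We also answer, in the negative, the question raised at the end of §4 of Cominetti (1994). In §4 we give a brief proof of that paper's theorem on reflexive spaces.

We denote closed balls by $B(\cdot,\cdot)$, the distance to a set by $d(\cdot,\cdot)$, and the dual norm by $\|\cdot\|_*$. Limits are taken in $[-\infty,+\infty]$, and a limit along a set means the limit along every sequence in that set tending to 0.

## 2. Asymptotic well-behaved convex functions

The following notion is due to Auslender and Crouzeix (1989).

DEFINITION 2.1 *A sequence $\{p_k\}\subset Y^*$ is* stationary *if $d(0,\partial f(p_k))\to0$. We call $f$* asymptotic well-behaved *if $f(p_k)\to m$ for every stationary sequence.*

By (1), a sequence is stationary exactly when, for large $k$, its terms minimize functions $f_{y_k}$ with $y_k\to0$.

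Angleraud (1992) related this property to the shape of the domain of the conjugate. In the terminology which Cominetti (1994) adapted from that work, a set $A$ is *locally conical at 0* if $0\in\overline A$ and $\mathrm{cone}(A)\cap B(0,\epsilon)\subset A$ for some $\epsilon>0$. We only use the consequence that $2y\in A$ for all small $y\in A$.

THEOREM 2.2 (Cominetti) *Let $Y$ be a normed space and let $v^*$ be proper. The condition*
$$\lim_{\substack{\|y\|\to0\\ y\in\mathrm{dom}(\partial v^{**})}}[2v^{**}(y)-v^{**}(2y)]=v^{**}(0)\tag{2}$$
*is sufficient for $v^*$ to be asymptotic well-behaved. It is also necessary when $\mathrm{dom}(\partial v^{**})$ is locally conical at 0.*

PROOF. Condition (2) says that $\Delta(y):=2\inf f_y-\inf f_{2y}$ tends to $m$ along $D$. On $\mathrm{dom}(f)$ we have
$$f=2f_y-f_{2y}.\tag{3}$$
Evaluating (3) at any minimizer $p$ of $f_y$, and at any minimizer $q$ of $f_{2y}$, gives respectively
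$$f(p)\le\Delta(y)\qquad\text{and}\qquad\Delta(y)\le f(q).\tag{4}$$
Let $y_k\to0$ in $D$ and let $p_k$ minimize $f_{y_k}$, so that $m\le f(p_k)\le\Delta(y_k)$. Every stationary sequence arises in this way, so (2) is sufficient. If $D$ is locally conical, then $f_{2y_k}$ has a minimizer $q_k$ for large $k$, and $\{q_k\}$ is stationary. Asymptotic well behavior then gives $m\le\Delta(y_k)\le f(q_k)\to m$, which is (2). ∎

REMARK. The estimates (4) are Cominetti's, and the original proof, the only one known to us, is already short. It reaches them through two separate calculations with $v^{**}$. Each combines a subgradient inequality with Fenchel's equality, and the second also invokes the convexity of $v^{**}$. Here both calculations are replaced by (3) and the fact that a function is at least its infimum. Testing one problem at the minimizer of another is an old device, familiar from penalty methods; the point is that nothing more is needed.

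In particular, convexity serves only to translate the statement through (1). With stationarity and $D$ defined by minimizers, the proof applies verbatim to any proper function on an arbitrary set, perturbed by a normed space of real functions on that set. It also gives Cominetti's variant with a factor $\lambda>1$ in place of 2, on replacing (3) by $(\lambda-1)f=\lambda f_y-f_{\lambda y}$.

## 3. The Banach case

Local conicity was needed only to produce a minimizer of $f_{2y}$. When $Y$ is complete, minimizers of nearby tilted functions can play the same role. We use two classical results.

*Ekeland's principle* (Ekeland, 1974). If $h$ is lower semicontinuous and bounded below on a Banach space and $h(y)<+\infty$, there is a point $z$ with $h(z)\le h(y)$ which minimizes $h+\|\cdot-z\|$.

*The sum rule* (Moreau, 1966). For proper convex functions on a normed space, $\partial(h_1+h_2)=\partial h_1+\partial h_2$ provided $h_2$ is finite and continuous at some point of $\mathrm{dom}(h_1)$.

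The next lemma is a localized form of the theorem of Brøndsted and Rockafellar (1965) that a closed proper convex function on a Banach space is the supremum of its tangent affine functions.

LEMMA 3.1 *Let $Y$ be Banach, $y\in\mathrm{dom}(g)$, $p\in\mathrm{dom}(f)$ and $\delta>0$. There exist $z\in B(2y,\|y\|+\delta)$ and $q\in\partial g(z)$ such that $f_{2y}(q)\le f_{2y}(p)$.*

PROOF. Put $c:=-f_{2y}(p)$. Fenchel's inequality gives
$$g(z)\ge c-\|p\|_*\|z-2y\|\qquad\text{for all }z\in Y.\tag{5}$$
For $n\ge\|p\|_*+1$, the function $h:=g+n\|\cdot-2y\|$ is therefore bounded below. Let $z$ be the point given by Ekeland's principle. From $h(z)\le h(y)$ and (5),
$$\|z-2y\|\le\frac{g(y)-c+n\|y\|}{n-\|p\|_*},$$
and we fix $n$ so large that the right side is at most $\|y\|+\delta$.

The sum rule, applied to $h+\|\cdot-z\|$ at its minimizer $z$, yields $q\in\partial g(z)$ of the form $q=-nj-e$, with $\langle j,z-2y\rangle=\|z-2y\|$ and $\|e\|_*\le1$. Using (1) and then (5),
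$$-f_{2y}(q)=g(z)+\langle q,2y-z\rangle\ge g(z)+(n-1)\|z-2y\|\ge c.\qquad∎$$

THEOREM 3.2 *If $Y$ is Banach and $v^*$ is proper, the following are equivalent:*

(a) *$v^*$ is asymptotic well-behaved.*

(b) *Condition (2) holds.*

(c) *Condition (2) holds with $\mathrm{dom}(v^{**})$ in place of $\mathrm{dom}(\partial v^{**})$.*

PROOF. Clearly (c) implies (b), and (b) implies (a) by Theorem 2.2. Assume (a) and fix a real $\alpha>m$. There is $\rho>0$ such that $f(q)\le\alpha$ whenever $q\in\partial g(z)$ and $\|z\|<\rho$, since otherwise some stationary sequence would stay above the level $\alpha$.

Let $y\in\mathrm{dom}(g)$ with $3\|y\|<\rho$. For each $p\in\mathrm{dom}(f)$, Lemma 3.1 with $\delta<\rho-3\|y\|$ provides $q$ such that
$$2\inf f_y-f_{2y}(p)\le2f_y(q)-f_{2y}(q)=f(q)\le\alpha .$$
Taking the supremum over $p$ gives $\Delta(y)\le\alpha$. On the other hand, taking infima in $2f_y=f+f_{2y}$ gives $\Delta(y)\ge m$. This proves (c). ∎

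Asymptotic well behavior has been studied further in Penot (1998) and Auslender and Teboulle (2003). We do not exclude that Theorem 3.2 can also be derived from results in those works.

REMARK. Cominetti asked whether asymptotic well behavior forces $D$ to be locally conical at 0. It does not, even for $Y=\mathbb R^2$. Take the closed convex function from Rockafellar (1970), §23,
$$v(s,t)=\max\{1-\sqrt t,\,|s|\}\ \text{ if }t\ge0,\qquad v(s,t)=+\infty\ \text{ if }t<0 .$$
Then $v^{**}=v$ is continuous relative to its domain, a half-plane, so (2) holds and $v^*$ is asymptotic well-behaved. The point $(1,0)$ belongs to $D$, because the minorant $(s,t)\mapsto s$ is exact there. However $(s,0)\notin D$ for $0<s<1$, because $v(s,t)=1-\sqrt t$ for small $t\geq0$.

REMARK. Completeness cannot be omitted from Theorem 3.2. The obstruction is the existence of convex sets without support points, see Borwein and Tingley (1985) and Fonf (1994). For a concrete instance, let $Y$ be the space of continuous piecewise affine functions on $[0,1]$ with the $L^2$ norm, and let $v$ be the indicator function of
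$$C:=\{y\in Y:\|y'\|_2\le1\}.$$
This convex set is closed, since $\|y'\|_2$ is the supremum of $\int y\psi'$ over test functions with $\|\psi\|_2\le1$. Thus $v^{**}=v$ and $D=C$.

We claim that $\partial v(y)=\{0\}$ for all $y\in C$. If $\|y'\|_2<1$, this holds because $C-y$ is absorbing. If $\|y'\|_2=1$, put $\ell(u):=\int y'u'$. Every $u$ with $\ell(u)<0$ is a feasible direction for $C$ at $y$, so each $p\in\partial v(y)$ is a multiple of $\ell$. But $\ell$ is a nonzero finite combination of point evaluations, and narrow tent functions show that it is not $L^2$-continuous. Hence $p=0$.

Stationary sequences are therefore eventually 0, and 0 minimizes $v^*$, so $v^*$ is asymptotic well-behaved. Yet sawtooth functions $y_k$ with slopes $\pm1$ and values in $[0,1/k]$ satisfy $y_k\to0$, $y_k\in C$ and $2y_k\notin C$. Thus (2) fails.

## 4. The reflexive case

For real $\alpha>m$ let $S_\alpha:=\{p:f(p)\le\alpha\}$ and
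$$\begin{aligned}
r(\alpha)&:=\inf\{\|y\|:y\in\partial f(p),\ f(p)=\alpha\},\\
l(\alpha)&:=\inf\{[f(p)-\alpha]/d(p,S_\alpha):f(p)>\alpha\}.
\end{aligned}$$
The last theorem goes back to Auslender and Crouzeix (1989) in finite dimensions. Cominetti (1994), Thm. 5.3, proved it in reflexive spaces by dualizing the problem of projecting onto $S_\alpha$. For error bounds in arbitrary Banach spaces, obtained through Ekeland's principle, see Azé and Corvellec (2004). Below, the auxiliary dual problem is avoided by exchanging the objective and the constraint of the projection problem.

THEOREM 4.1 *If $Y$ is a reflexive Banach space and $v^*$ is proper, the following are equivalent:*

(a) *$v^*$ is asymptotic well-behaved.*

(b) *$r(\alpha)>0$ for every $\alpha>m$.*

(c) *$l(\alpha)>0$ for every $\alpha>m$.*

(d) *Stationary sequences along which $v^*$ is bounded above are minimizing.*

PROOF. The implications (a) ⇒ (d) ⇒ (b) follow from the definitions.

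(b) ⇒ (c). Let $\alpha<f(p)<+\infty$. The set $S_\alpha$ is nonempty and weak\* closed, so by Alaoglu's theorem it contains a point $q$ nearest to $p$, at distance $\rho>0$. On the interior of $B(p,\rho)$ we have $f>\alpha$. Convexity along segments issuing from $p$ then gives $f\ge\alpha$ on the whole ball. Thus $f(q)=\alpha$ and $q$ minimizes $f$ on $B(p,\rho)$.

By the sum rule and reflexivity, some $y\in\partial f(q)$ satisfies $\langle u-q,y\rangle\ge0$ for all $u\in B(p,\rho)$, that is, $\langle p-q,y\rangle\ge\rho\|y\|$. Consequently
$$f(p)-\alpha\ge\langle p-q,y\rangle\ge\rho\,r(\alpha),$$
whence $l(\alpha)\ge r(\alpha)$.

(c) ⇒ (a). If $y\in\partial f(p)$ and $f(p)>\alpha>m$, then $f(p)-\alpha\le\|y\|\,\|p-u\|_*$ for every $u\in S_\alpha$, so $\|y\|\ge l(\alpha)>0$. A stationary sequence therefore lies eventually in each $S_\alpha$. ∎
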